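# A direct proof that activated no-signalling codes attain the Matthews–Wehner converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Fang and Tomamichel proved that, for every finite-dimensional quantum channel and every error tolerance $\varepsilon\in(0,1)$, the one-shot classical capacity with activated no-signalling codes equals the Matthews–Wehner bound $R$. We give a simpler proof that starts from the definition of a code. It needs neither the semidefinite program for the no-signalling capacity, nor a dual program, nor the additivity of $R$ under noiseless channels. Its only optimization tool is one application of the bilinear minimax theorem, which unfolds the definition of $R$. The proof also keeps the number of messages an integer: with a borrowed noiseless classical channel on $m\ge2$ symbols, the largest number of messages is exactly $\lfloor m2^R\rfloor$. Finally, the same minimax step recovers the meta-converse of the same authors for unassisted codes.

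## I. Introduction

How many messages can be sent through one use of a noisy channel with a prescribed error probability? For classical channels, Polyanskiy, Poor and Verdú [1] bounded this number by turning a code into a test that distinguishes the channel from a useless one. Matthews [2] showed that no-signalling assisted codes attain this "meta-converse". Matthews and Wehner [3] extended the bound to quantum channels, where no-signalling codes can fall short of it [4]. Wang, Fang and Tomamichel [5, Theorem 2] proved that the gap disappears if the code is *activated*, that is, if it may borrow a noiseless classical channel whose capacity is subtracted afterwards.

Their proof compares semidefinite programs (SDPs), following the zero-error argument of Duan and Wang [6]. It has four ingredients:

1. the SDP form of the Matthews–Wehner bound [3];
2. the SDP for the no-signalling capacity, obtained in [4] by averaging codes over the symmetric group;
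3. a padding construction that takes feasible points of the first program to feasible points of the second, with one noiseless bit added;
4. the additivity of the first program under noiseless channels, proved through strong duality and a construction of dual solutions.

The later work known to us relies on this proof. For example, [7] derives its activation identity from the two lemmas of [5]. Oufkir and Berta [8] compare the two programs without activation, but lose a factor $1-1/M$ in the success probability for $M$ messages.

In Section III we prove the theorem without ingredients 2 and 4. To each activated code we attach a single operator, which gives its success probability on every channel, and we determine exactly which operators occur. The borrowed channel is absorbed into this operator, so the bound is never evaluated on a product channel. The converse then reduces to the fact that the diagonal part of a double sum of positive operators is at most the whole sum. For achievability we keep the padding idea of [5, 6] and use it to write down the code itself. Ingredient 1 is proved in a few lines, so no coding theorem is quoted.

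In Section IV we recover the meta-converse for unassisted codes [5, Theorems 5 and 7]. The coding estimate there is the one in [5]. The saving is in the exchange of maximum and minimum, which no longer needs the convexity of the type-II error in the input state.

## II. Codes and their success operators

All systems are finite-dimensional, and logarithms are binary. The Choi matrix of a completely positive (CP) map $\mathcal M$ from $A$ to $B$ is $J_{\mathcal M}=\sum_{ij}|i\rangle\langle j|\otimes\mathcal M(|i\rangle\langle j|)$. It satisfies $\operatorname{Tr}J_{\mathcal M}(\omega^T\otimes D)=\operatorname{Tr}\mathcal M(\omega)D$.

A *no-signalling (NS) code* with $M$ messages for a channel $\mathcal N$ from $A$ to $B$ is a bipartite channel that signals in neither direction. Alice enters a message $k\in\{1,\dots,M\}$ and receives the channel input $A$. Bob enters the channel output $B$ and receives a guess $l$.

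We use the standard Choi description of such a code [4, 9]. Each pair $(k,l)$ determines a CP map from $B$ to $A$. Let $Z_{l|k}\ge0$ be its transposed Choi matrix, written on $A\otimes B$. Trace preservation and the two no-signalling conditions say precisely that

$$\sum_l Z_{l|k}=\rho_k\otimes\mathbb 1_B\ \text{ for some states }\rho_k,\qquad \operatorname{Tr}_A Z_{l|k}\ \text{ is independent of }k. \tag{1}$$

When the code is connected to $\mathcal N$, message $k$ is decoded as $l$ with probability $\operatorname{Tr}J_{\mathcal N}Z_{l|k}$. An *unassisted* code, with input states $\omega_k$ and decoding measurement $\{D_l\}$, is the special case $Z_{l|k}=\omega_k^T\otimes D_l$.

Let $C^{(1)}_{\rm NS}(\mathcal N,\varepsilon)$ be the supremum of $\log M$ over NS codes with average success probability at least $1-\varepsilon$. Define $C^{(1)}(\mathcal N,\varepsilon)$ in the same way using unassisted codes.

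Let $\mathcal I_m$ be the noiseless classical channel with input $x\in\mathbb Z_m$ and output $y\in\mathbb Z_m$. An *$(M,m)$-code* is an NS code with $M$ messages for $\mathcal N\otimes\mathcal I_m$. Since $J_{\mathcal I_m}=\sum_x|xx\rangle\langle xx|$, dephasing $x$ and $y$ preserves both (1) and the decoding probabilities. We may therefore take the code operators to be block diagonal. An $(M,m)$-code is then a family of operators $Z^{xy}_{l|k}\ge0$ on $A\otimes B$ such that

$$\sum_l Z^{xy}_{l|k}=\rho_k^x\otimes\mathbb 1_B,\qquad \sum_x\operatorname{Tr}_A Z^{xy}_{l|k}=D_l^y \tag{2}$$

for some operators $\rho_k^x,D_l^y\ge0$ with $\sum_x\operatorname{Tr}\rho_k^x=1$ for every $k$. These conditions imply $\sum_lD_l^y=\mathbb 1_B$ for every $y$.

The average success probability of the code is $\operatorname{Tr}J_{\mathcal N}F$, where

$$F:=\frac1M\sum_{k,x}Z^{xx}_{k|k}. \tag{3}$$

We call $F$ the *success operator* of the code. It acts on $A\otimes B$ only, whatever the value of $m$.

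## III. Activated codes attain the Matthews–Wehner converse

Fix a channel $\mathcal N$ and $\varepsilon\in(0,1)$. For a state $\tau_0$ and an operator $\tau_1\ge0$, the hypothesis testing relative entropy is

$$D_H^\varepsilon(\tau_0\|\tau_1):=-\log\min\{\operatorname{Tr}Q\tau_1:\ 0\le Q\le\mathbb 1,\ \operatorname{Tr}Q\tau_0\ge1-\varepsilon\}.$$

For a state $\rho$, let $\phi_\rho$ be the pure state with vector $\sum_i\sqrt\rho\,|i\rangle\otimes|i\rangle$. Maps act on its second factor, so $\mathcal M(\phi_\rho)=\sqrt\rho\,J_{\mathcal M}\sqrt\rho$. The input marginal $\rho^T$ ranges over all states as $\rho$ does. The Matthews–Wehner bound is

$$R(\mathcal N,\varepsilon):=\max_\rho\min_\sigma D_H^\varepsilon\big(\mathcal N(\phi_\rho)\,\big\|\,\rho\otimes\sigma\big),$$

where $\rho$ and $\sigma$ range over states on $A$ and $B$.

We first unfold this definition. Put

$$\mathcal T_\rho:=\{F:\ 0\le F\le\rho\otimes\mathbb 1_B,\ \operatorname{Tr}J_{\mathcal N}F\ge1-\varepsilon\},\qquad \mathcal T:=\bigcup_\rho\mathcal T_\rho .$$

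Each $\mathcal T_\rho$ contains $\rho\otimes\mathbb 1_B$. The set $\mathcal T$ is compact and convex, because it is the projection of a compact convex set of pairs $(\rho,F)$.

We use von Neumann's minimax theorem: for a real bilinear function on a product of two nonempty compact convex sets in finite dimensions, $\min\max=\max\min$ (see [10]). The change of variables in the next lemma is standard [3]. A similar statement for convex sets of channels appears in [11, Lemma 5].

**Lemma 1.** *For every nonempty compact convex set $\mathcal K$ of CP maps from $A$ to $B$,*

$$\begin{aligned}\max_\rho\min_{\mathcal M\in\mathcal K}D_H^\varepsilon\big(\mathcal N(\phi_\rho)\|\mathcal M(\phi_\rho)\big)&=\min_{\mathcal M\in\mathcal K}\max_\rho D_H^\varepsilon\big(\mathcal N(\phi_\rho)\|\mathcal M(\phi_\rho)\big)\\&=-\log\min_{F\in\mathcal T}\max_{\mathcal M\in\mathcal K}\operatorname{Tr}J_{\mathcal M}F .\end{aligned}$$

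**Proof.** The map $Q\mapsto\sqrt\rho\,Q\sqrt\rho$ takes $\{0\le Q\le\mathbb 1\}$ onto $\{0\le F\le\rho\otimes\mathbb 1_B\}$. Indeed, $F$ has the preimage $\rho^{-1/2}F\rho^{-1/2}$, with the inverse taken on the support of $\rho$. Hence the divergence in the statement equals $-\log\min_{F\in\mathcal T_\rho}\operatorname{Tr}J_{\mathcal M}F$.

Moving a maximum inside a minimum cannot decrease the value, so

$$\max_{\mathcal M}\min_{F\in\mathcal T}\operatorname{Tr}J_{\mathcal M}F\ \le\ \inf_\rho\max_{\mathcal M}\min_{F\in\mathcal T_\rho}\operatorname{Tr}J_{\mathcal M}F\ \le\ \min_{F\in\mathcal T}\max_{\mathcal M}\operatorname{Tr}J_{\mathcal M}F .$$

The two ends agree by the minimax theorem. The infimum is attained at any $\rho$ for which $\mathcal T_\rho$ contains a minimizer of the right-hand side. Now apply $-\log$. ∎

Take $\mathcal K$ to be the set of constant channels, whose Choi matrices are $\mathbb 1_A\otimes\sigma$. Lemma 1 gives

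$$\lambda:=2^{-R(\mathcal N,\varepsilon)}=\min_{F\in\mathcal T}\|\operatorname{Tr}_AF\|_\infty. \tag{4}$$

We have $0<\lambda\le1$, since $0\notin\mathcal T$ and $\rho\otimes\mathbb 1_B\in\mathcal T$.

**Definition 2** ([5]). The activated NS-assisted one-shot capacity is

$$C^{(1)}_{\rm NS,a}(\mathcal N,\varepsilon):=\sup_{m\ge1}\big[C^{(1)}_{\rm NS}(\mathcal N\otimes\mathcal I_m,\varepsilon)-\log m\big].$$

**Theorem 3.** *For every finite-dimensional quantum channel $\mathcal N$, every $\varepsilon\in(0,1)$ and every integer $m\ge1$,*

$$C^{(1)}_{\rm NS}(\mathcal N\otimes\mathcal I_m,\varepsilon)\le\log\big\lfloor m\,2^{R(\mathcal N,\varepsilon)}\big\rfloor,$$

*with equality if $m\ge2$. Consequently,*

$$C^{(1)}_{\rm NS,a}(\mathcal N,\varepsilon)=R(\mathcal N,\varepsilon).$$

The proof rests on the following condition on an operator $F$, which involves neither $\mathcal N$ nor $\varepsilon$:

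$$0\le F\le\rho\otimes\mathbb 1_B\ \text{ for some state }\rho,\qquad \operatorname{Tr}_AF\le\frac mM\,\mathbb 1_B. \tag{5}$$

Lemma 4 shows that (5) is sufficient for $F$ to be the success operator of an $(M,m)$-code when $M\ge m\ge2$. Lemma 5 shows that it is always necessary. The theorem then follows by comparing (5) with (4).

**Lemma 4.** *If $M\ge m\ge2$, every $F$ satisfying (5) is the success operator of an $(M,m)$-code.*

**Proof.** For $x,y\in\mathbb Z_m$, set

$$F^{xy}:=\begin{cases}F,&y=x,\\ \rho\otimes\big(\tfrac mM\mathbb 1_B-\operatorname{Tr}_AF\big),&y=x+1,\\ 0,&\text{otherwise.}\end{cases} \tag{6}$$

The first two cases are distinct because $m\ge2$. Since $m/M\le1$, we have $0\le F^{xy}\le\rho\otimes\mathbb 1_B$. Also $\sum_x\operatorname{Tr}_AF^{xy}=\frac mM\mathbb 1_B$ for every $y$. Define

$$Z^{xy}_{k|k}:=\frac{F^{xy}}m,\qquad Z^{xy}_{l|k}:=\frac{\rho\otimes\mathbb 1_B-F^{xy}}{m(M-1)}\quad(l\ne k). \tag{7}$$

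These operators are positive and satisfy (2) with $\rho_k^x=\rho/m$ and $D_l^y=\mathbb 1_B/M$. For $l\ne k$, the latter is the identity $\frac{m-m/M}{m(M-1)}=\frac1M$. By (3), the success operator is $F$. ∎

**Lemma 5.** *For all $M,m\ge1$, the success operator of an $(M,m)$-code satisfies (5).*

**Proof.** By (2), $0\le Z^{xx}_{k|k}\le\rho_k^x\otimes\mathbb 1_B$. Hence $0\le F\le\rho\otimes\mathbb 1_B$ for the state $\rho=\frac1M\sum_{k,x}\rho_k^x$. Adding the positive terms with $y\ne x$ to the sum (3) gives

$$\operatorname{Tr}_AF\le\frac1M\sum_{k,x,y}\operatorname{Tr}_AZ^{xy}_{k|k}=\frac1M\sum_{y}\sum_kD_k^y=\frac mM\,\mathbb 1_B.\qquad∎$$

**Proof of Theorem 3.** Suppose an $(M,m)$-code has error at most $\varepsilon$. By Lemma 5, its success operator lies in $\mathcal T$ and shows that $\lambda\le m/M$. Thus $M\le\lfloor m/\lambda\rfloor$.

Conversely, let $m\ge2$ and $M=\lfloor m/\lambda\rfloor$, so that $M\ge m$. A minimizer in (4) satisfies (5), and Lemma 4 turns it into an $(M,m)$-code with error at most $\varepsilon$.

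Finally, $\lfloor m/\lambda\rfloor/m$ never exceeds $1/\lambda$ and tends to $1/\lambda$ as $m\to\infty$. ∎

This completes the proof. The two remarks below give its interpretation and its relation to the convention used in [5].

**Remark (interpretation and origins).** The code (7) gives Alice the input half of $\phi_\rho$ and a uniformly random symbol $x$. If Bob enters $y=x$, it runs the hypothesis test. It returns the true message on acceptance, and a uniformly random wrong message otherwise. The branch $y=x+1$ never occurs in actual use. It is there so that any input Bob prepares on his own is accepted with probability exactly $1/M$, which prevents signalling.

For $m=2$, (6) is the padding of [5, 6]. Codes of the form (7) appear in [2, 4, 12], and Yao and Jafar [13] describe classical codes of this kind as authentication schemes. Lemma 5 combines the code-to-test principle of [1, 3] with the familiar idea of letting Bob guess a side message, at the cost of a factor $m$. A domination lemma of that kind is used for channel simulation in [14, Lemma 6.2].

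**Remark (real message sizes).** In [4, 5], the NS capacity is evaluated with the number of messages $1/\eta$ treated as a real variable:

$$\widetilde C(\mathcal N,\varepsilon):=-\log\min\{\eta:\ 0\le W\le\tau\otimes\mathbb 1,\ \tau\text{ a state},\ \operatorname{Tr}_AW=\eta\mathbb 1,\ \operatorname{Tr}J_{\mathcal N}W\ge1-\varepsilon\}.$$

The same two computations cover this convention.

Let $(W,\tau,\eta)$ be feasible for $\mathcal N\otimes\mathcal I_m$, and write $W^{xy}=\langle xy|W|xy\rangle$. Then $F=\sum_xW^{xx}$ lies in $\mathcal T_\rho$ for $\rho=\sum_x\langle x|\tau|x\rangle$. Moreover, $\operatorname{Tr}_AF\le\sum_{x,y}\operatorname{Tr}_AW^{xy}=m\eta\mathbb 1_B$. Hence $\eta\ge\lambda/m$.

For $m\ge2$, apply (6) to a minimizer in (4), with $\lambda$ in place of $m/M$. Then $W=\frac1m\sum_{x,y}F^{xy}\otimes|xy\rangle\langle xy|$ is feasible with $\tau=\rho\otimes\mathbb 1/m$ and $\eta=\lambda/m$.

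Therefore $\widetilde C(\mathcal N\otimes\mathcal I_m,\varepsilon)-\log m\le R(\mathcal N,\varepsilon)$, with equality for every $m\ge2$. So the activated capacity equals $R$ in this convention too, and one borrowed bit attains it, as in [5].

## IV. The meta-converse for unassisted codes

Following [5], let $\mathcal V$ be the set of CP maps $\mathcal M$ for which some state $\sigma$ satisfies $\mathcal M(\omega)\le\sigma$ for all states $\omega$. Let $\mathcal V_\beta$ be the set of CP maps for which there are Hermitian operators $G_{AB}$ and $S_B$ with

$$\operatorname{Tr}S\le1,\qquad -G\le J_{\mathcal M}^{T_B}\le G,\qquad -\mathbb 1_A\otimes S\le G^{T_B}\le\mathbb 1_A\otimes S. \tag{8}$$

Here $T_B$ is the partial transpose. Both sets are nonempty, compact and convex, and $\mathcal V_\beta\subseteq\mathcal V$. We check these facts in the Appendix.

**Theorem 6** ([5, Theorems 5 and 7]). *Let $\mathcal N$ be a finite-dimensional quantum channel and $\varepsilon\in(0,1)$. For every nonempty compact convex set $\mathcal K\subseteq\mathcal V$, and in particular for $\mathcal V$ and $\mathcal V_\beta$,*

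$$C^{(1)}(\mathcal N,\varepsilon)\le\max_\rho\min_{\mathcal M\in\mathcal K}D_H^\varepsilon\big(\mathcal N(\phi_\rho)\|\mathcal M(\phi_\rho)\big)=\min_{\mathcal M\in\mathcal K}\max_\rho D_H^\varepsilon\big(\mathcal N(\phi_\rho)\|\mathcal M(\phi_\rho)\big).$$

**Proof.** Take an unassisted code with $M$ messages and error at most $\varepsilon$. Its success operator $F=\frac1M\sum_k\omega_k^T\otimes D_k$ lies in $\mathcal T$, by Lemma 5 with $m=1$. If the outputs of $\mathcal M\in\mathcal K$ are bounded by the state $\sigma$, then

$$\operatorname{Tr}J_{\mathcal M}F=\frac1M\sum_k\operatorname{Tr}\mathcal M(\omega_k)D_k\le\frac1M\sum_k\operatorname{Tr}\sigma D_k=\frac1M.$$

Lemma 1 now gives both the inequality and the equality. ∎

## Appendix: The sets $\mathcal V$ and $\mathcal V_\beta$

This appendix supports Section IV only. The inclusion and the SDP below follow [5].

*Compactness and convexity.* The pairs $(\mathcal M,\sigma)$ in the definition of $\mathcal V$ form a closed convex set. This set is bounded, since $J_{\mathcal M}\ge0$ and $\operatorname{Tr}J_{\mathcal M}\le\dim A$.

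The triples $(\mathcal M,G,S)$ satisfying (8) also form a closed convex set. The constraints force $0\le S\le\mathbb 1_B$, which bounds $G$ and hence $J_{\mathcal M}$.

Thus $\mathcal V$ and $\mathcal V_\beta$ are projections of compact convex sets. Both contain every constant channel: in (8), take $G=\mathbb 1_A\otimes\sigma^T$ and $S=\sigma$.

*Inclusion.* Suppose (8) holds. For every state $\omega$ and every $P\ge0$,

$$\operatorname{Tr}\mathcal M(\omega)P=\operatorname{Tr}J_{\mathcal M}^{T_B}(\omega^T\otimes P^T)\le\operatorname{Tr}G(\omega^T\otimes P^T)=\operatorname{Tr}G^{T_B}(\omega^T\otimes P)\le\operatorname{Tr}SP .$$

Hence $\mathcal M(\omega)\le S$. Since $S\ge0$ and $\operatorname{Tr}S\le1$, some state dominates $S$. So $\mathcal V_\beta\subseteq\mathcal V$.

*Computability.* By the proof of Lemma 1, the bound for $\mathcal V_\beta$ equals $-\log\max_{\mathcal M\in\mathcal V_\beta}\min_{F\in\mathcal T}\operatorname{Tr}J_{\mathcal M}F$. The inner minimization is an SDP in $(\rho,F)$, strictly feasible at $\rho=\mathbb 1_A/\dim A$ and $F=(1-\varepsilon/2)\rho\otimes\mathbb 1_B$. By Slater's theorem, its value is

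$$\max\{(1-\varepsilon)s-t:\ J_{\mathcal M}+X\ge sJ_{\mathcal N},\ \operatorname{Tr}_BX\le t\mathbb 1_A,\ X\ge0,\ s\ge0\}.$$

Maximizing also over $J_{\mathcal M}\ge0$, $G$ and $S$ subject to (8) gives a single SDP. This use of duality serves only to compute the bound. Neither Theorem 3 nor Theorem 6 depends on it.
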